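# The Erosion of a Corner by First-Order Constrained Restoration in Heavy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Geman and Reynolds restore a blurred and noisy image by minimizing a concave stabilizer plus $\lambda$ times a quadratic data term. They showed that a straight edge is, with high probability, a coordinate-wise minimum at any noise level if $\lambda$ is small enough. For corners their guarantee stops at a finite noise level, and they observed erosion in heavy noise.

We determine this erosion for the *global* minima of their first-order model. The true image is one axis-parallel corner of contrast $J$. The finitely supported blur, the finite set of grey levels and the scale of the stabilizer are fixed. The noise is white and Gaussian with standard deviation $\sigma=\rho J$, where $\rho\to\infty$, and the lattice has side $2N=2\lceil\rho^p\rceil$ for a fixed $p>4$.

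With probability tending to one, and for all $\lambda>0$ at once, every global minimum has at least $(\frac45\kappa^2-o(1))\rho^2\log^{5/2}\rho$ wrong pixels. The constant $\kappa$ is universal; in particular, it does not depend on the blur. The bound is attained when $1/N\ll\lambda\ll1/(\sigma^2\log N)$, and the wrong pixels then fill, to leading order, an explicit region bounded by a logarithmically corrected hyperbola. For the same $\lambda$, adding the $2\times2$ cliques of the second-order model gives exact recovery.

**Index Terms**—Concave stabilizers, corner erosion, global minima, image deblurring, limit shape, model validation, Young diagrams.

## I. Introduction

### A. Corners

Suppose an image $X^0$ is observed as $Y=\mathcal KX^0+\eta$, where $\mathcal K$ is a known blur and $\eta$ is white Gaussian noise of variance $\sigma^2$. The first-order reconstruction of Geman and Reynolds [6] minimizes

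$$\mathcal H(X)=\Phi(X)+\lambda\|Y-\mathcal KX\|^2,\qquad \Phi(X)=\sum_{\langle s,t\rangle}\phi(X_s-X_t),\qquad \phi(u)=\frac{|u|}{\Delta+|u|}. \tag{1.1}$$

The sum runs over horizontal and vertical neighbors. We have added a constant to their $\phi$ and absorbed the scale $\Delta$ into it.

They proposed to validate such a model by asking whether it returns simple templates unchanged. Global minima being hard to analyze, they tested changes of one pixel at a time. A horizontal or vertical edge passes this test with high probability for every $\sigma$, provided $\lambda$ is below an explicit bound $\bar\lambda$. On a large lattice of side $2N$, this bound is asymptotic to $1/(2\sigma^2\log N)$.

The last remark of their Appendix concerns corners. A corner pixel can be removed without changing $\Phi$, so the guarantee now requires a ceiling on $\sigma$, which depends on the blur. They report that corners erode at low signal-to-noise ratios. This leaves open how much is lost, what shape the loss takes, and whether a better $\lambda$ would prevent it.

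### B. Summary of Results and Methodology

We answer these questions for a single axis-parallel corner of contrast $J$. The limit is $\rho=\sigma/J\to\infty$ with $N=\lceil\rho^p\rceil$, $p>4$, and with the blur, the grey levels and $\Delta$ fixed. Each statement below holds with probability tending to one.

Theorem 1 is a lower bound. No value of $\lambda$, even one chosen with knowledge of both $Y$ and $X^0$, gives fewer than $(\frac45\kappa^2-o(1))\rho^2\log^{5/2}\rho$ wrong pixels. Theorem 2 shows that the bound is attained when $1/N\ll\lambda\ll\bar\lambda$, and it locates the errors. Theorem 3 shows that the data do contain the missing information: for the same $\lambda$, one more type of clique removes every error.

The exponent has a simple interpretation. Removing a fixed set of area $a$ from the corner improves the fit with appreciable probability only if $a$ is at most of order $\rho^2$. But $\Phi$ does not distinguish among staircase boundaries. A staircase can exploit about $\log\rho$ different aspect ratios, and its freedom to follow the noise on finer scales multiplies the area at each of them by $\log^{3/2}\rho$.

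Two difficulties separate this picture from the theorems. The system is underdetermined, so a small value of $\|\mathcal K(X-X^0)\|$ need not mean few errors. Also, for general $\lambda$ the minimum need not be a staircase, and its defects may improve the fit as much as the erosion does. We meet the first difficulty by counting irregular rows and columns. We meet the second with a move that erodes an *arbitrary* image with few irregular lines and never increases $\Phi$.

### C. Related Approaches

Nikolova [10] analyzed the edges of minimizers of nonconvex functionals such as (1.1). Fan and Guan [5] proved risk bounds for Potts-type denoising; these grow with the length of the true boundary and do not resolve a corner. Storath, Weinmann and Demaret [13] observed rounded corners in Potts reconstructions. Recovery by total variation as the noise vanishes is treated in [3] and [7].

The closest result we know is that of Zhang [14], on total variation denoising without blur. There the large errors form staircases at the corners, and the error at distances $x,y$ from two sides contains a term $\sigma/\sqrt{xy}$, sharp up to logarithmic factors. Our functional is nonconvex and includes blur, and we obtain the power of the logarithm, the leading constant and the limit shape.

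The factor $\log^{3/4}$ gained by a rough boundary goes back to Shor [12] and Leighton and Shor [9]; see Ding and Wirth [4] for the random field Ising model. Otto, Palmieri and Wagner [11] proved that a linearized problem has a leading constant. Their theorem is the only outside result we use beyond standard Gaussian inequalities. The passage from that linearized problem to geometric ones is the subject of [1] and [2]. Lemma 2 is an auxiliary statement of the same kind for monotone boundaries, and we claim no novelty for its coarse-graining method. The truncation in Lemma 1 is the Calderón–Zygmund stopping argument.

## II. The Corner Model

Identify pixel $(i,j)$ with the square $(i-1,i]\times(j-1,j]$, and write $|\cdot|$ for area. Images are defined on $S_0=\{-N+1,\dots,N\}^2$. They take values in a fixed finite set of integers containing $0$ and $J>0$. The true image is

$$X^0=J\,\mathbf 1_Q,\qquad Q=\{1,\dots,N\}^2 .$$

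The blur is $(\mathcal KX)_s=\sum_t\gamma_{s-t}X_t$, where the real weights $\gamma_t$ sum to one and vanish outside $\{-m,\dots,m\}^2$. The *window* of $s$ is $s+\{-m,\dots,m\}^2$. Data are available on the set $S$ of pixels whose window lies in $S_0$. As in [6], no boundary values are given.

Put

$$\rho=\sigma/J,\qquad T=\log\rho,\qquad M=\rho^2T^{5/2},\qquad N=\lceil\rho^p\rceil,\quad p>4 .$$

All limits are as $\rho\to\infty$, with $\gamma$, $J$, $\Delta$, $p$ and the grey levels fixed. Positive constants $c,C$ may depend on these fixed quantities. "With high probability" means with probability tending to one. A pixel is *wrong* in $X$ if $X_s\ne X^0_s$.

The leading constant comes from the following problem. Let $B_1,B_2,\dots$ be independent standard two-sided Brownian motions. For $h:\{0,\dots,k\}\to\mathbb R$ with $h(0)=h(k)=0$, set

$$B(h)=\sum_{i=1}^{k-1}B_i(h(i)),\qquad \mathcal D(h)=\frac12\sum_{i=1}^k\big(h(i)-h(i-1)\big)^2 .$$

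By [11, Theorem 2], there is a deterministic $\alpha\in(0,\infty)$ such that

$$\frac{\max_h\,(B(h)-\mathcal D(h))}{k\log k}\longrightarrow\alpha \tag{2.1}$$

in probability as $k\to\infty$ through powers of two. We define

$$\kappa=\sqrt2\,(4\alpha/3)^{3/4}.$$

## III. Staircases

A *diagram* (Young diagram) is a set $D\subset Q$ that contains, with any pixel, every pixel of $Q$ which that pixel dominates in both coordinates. Write $X^D=X^0-J\mathbf 1_D$. If $D$ does not reach the far sides of $Q$, then every row and column of $X^D$ has the same cost as in $X^0$. Hence $\Phi(X^D)=\Phi(X^0)$, and only the data decide among these images.

Define

$$Z_s=-\frac1\sigma\sum_{t\in S}\gamma_{t-s}\eta_t,\qquad Z(D)=\sum_{s\in D}Z_s,\qquad G(D)=\rho Z(D)-\tfrac12|D| .$$

Both $Z$ and $G$ are additive functions of arbitrary sets of pixels. Replacing $X^0$ by $X^D$ lowers the squared residual by $2J^2G(D)$, up to an error of the order of the perimeter of $D$.

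The limit shape is

$$\Omega=\Big\{(x,y)\in(0,\infty)^2:\ xy\le\kappa^2\rho^2\Big(\log\rho-\tfrac12\big|\log\tfrac xy\big|\Big)_+^{3/2}\Big\}.$$

In the coordinates $(x,y)=(re^\theta,re^{-\theta})$, the area element is $2r\,dr\,d\theta$, and $\Omega$ is given by $r\le r_*(\theta)=\kappa\rho(T-|\theta|)_+^{3/4}$. Therefore

$$|\Omega|=\int r_*^2\,d\theta=\tfrac45\kappa^2\rho^2\log^{5/2}\rho .$$

**Proposition 1 (The Best Staircase):** With high probability, the following hold.

a) $Z(D)\le CT^{5/4}|D|^{1/2}$ for every translate $D$ of a diagram that lies in $Q_0=\{1,\dots,N-2m\}^2$.

b) Every diagram $D\subset[0,\rho^2T^2]^2$ with $G(D)\ge0$ satisfies
$$G(D)\le\tfrac12|\Omega|-c\,|D\triangle\Omega|^2/M+o(M).$$

c) Some diagram $D_*\subset[0,\rho^2T^{-10}]^2$ satisfies $G(D_*)\ge\frac12|\Omega|-o(M)$.

The idea is that a staircase crossing an $a\times b$ rectangle can collect noise of about $\kappa\sqrt{ab}\log^{3/4}\min(a,b)$. Cutting the boundary $r=r(\theta)$ along rays then bounds $G$ by approximately $\int(rr_*-\frac12r^2)\,d\theta$, which is largest at $r=r_*$. All proofs are in the Appendix.

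## IV. The Limits of Parameter Selection

**Theorem 1 (Lower Bound):** In the setting of Section II, the following holds with high probability, simultaneously for all $\lambda>0$ and all global minima $\hat X$ of $\mathcal H$. Either $\hat X$ has more than $\rho^2\log^3\rho$ wrong pixels, or $\hat X=0$ on all of $\Omega$ except a set of area $o(|\Omega|)$. In either case the number of wrong pixels is at least

$$\big(\tfrac45\kappa^2-o(1)\big)\,\rho^2\log^{5/2}\rho .$$

**Theorem 2 (Attainment and Limit Shape):** In the same setting, let $\lambda=\lambda(\rho)$ satisfy

$$\lambda N\to\infty,\qquad\lambda\sigma^2\log N\to0 . \tag{4.1}$$

Then, with high probability, every global minimum of $\mathcal H$ agrees with $X^0-J\mathbf 1_\Omega$ outside a set of area $o(|\Omega|)$. In particular, it has $(\frac45\kappa^2+o(1))\rho^2\log^{5/2}\rho$ wrong pixels.

*Comments:*

1) Neither the blur nor $\Delta$ affects the leading term. By contrast, the noise ceiling of the one-pixel test in [6] is proportional to $(\sum\gamma_t^2)^{1/2}$.

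2) The second condition in (4.1) says that $\lambda=o(\bar\lambda)$. For $\lambda$ of the same order as $\bar\lambda$, we prove only the lower bound.

3) The theorems describe exact minima asymptotically. They make no claim about a particular algorithm or about moderate $\rho$, and we do not compute $\alpha$ numerically.

## V. The Square Clique

The second-order model of [6] includes $2\times2$ cliques. Let

$$\Psi(X)=\sum\phi\big(X_{i,j}-X_{i+1,j}-X_{i,j+1}+X_{i+1,j+1}\big),$$

summed over all such cliques in $S_0$. We call the argument of $\phi$ a *mixed difference*. This term charges for every turn of a staircase.

**Theorem 3 (Exact Recovery):** In the setting of Section II, if $\lambda$ satisfies (4.1), then with high probability $X^0$ is the unique global minimum of $\mathcal H+\Psi$.

## VI. Conclusion

In the regime studied here, the first-order model cannot be validated on a corner by any choice of $\lambda$. Its least possible error is asymptotic to $\frac45\kappa^2(\sigma/J)^2\log^{5/2}(\sigma/J)$ pixels, for every fixed finite blur. The cause is that the stabilizer assigns all staircases the same cost. Once the square cliques break this tie, the same data and the same $\lambda$ return the corner exactly.

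## Appendix

We use two standard facts [8].

**(G1)** Let $F$ be the finite supremum of jointly Gaussian variables, not necessarily centered, with variances at most $v$. Then $\Pr(|F-\mathbb EF|>u)\le2e^{-u^2/2v}$. Hence the mean and the median of $F$ differ by $O(\sqrt v)$. For $n$ such suprema, $\mathbb E\max|F-\mathbb EF|\le C\sqrt{v\log 2n}$.

**(G2)** Let $W$ be planar white noise and fix $K$. Consider pairs of polygons $P,P'\subset[-K,K]^2$ with at most $Kn$ vertices and $|P\triangle P'|\le K/n$, where $n\ge2$. Then
$$\mathbb E\sup|W(P)-W(P')|=O(\sqrt{\log n}).$$
Indeed, rounding the vertices covers the polygons by $(Cn/u^2)^{2Kn}$ balls of radius $u$ in the metric $|P\triangle P'|^{1/2}$. Dudley's entropy integral up to $\sqrt{K/n}$ gives the bound.

### A. Staircases in a Rectangle

In this subsection $n$ and $k$ are powers of two, at least $2$, and limits refer to these variables.

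By Brownian scaling, the substitution $h\mapsto\mu^{-2/3}h$ turns the process $B-\mu\mathcal D$ into $\mu^{-1/3}(B-\mathcal D)$ in law. A 1-Lipschitz $h$ has $\mathcal D(h)\le k/2$. Taking $\mu=\log^{3/4}k$ and using (2.1) and (G1) with $v=k^2$, we obtain

$$\mathbb E\sup\{B(h):h\text{ is 1-Lipschitz}\}\le Ck\log^{3/4}k . \tag{A.1}$$

**Lemma 1:** For each $\epsilon>0$ there is an $R$ such that, with probability tending to one, some $R\sqrt{\log k}$-Lipschitz function $g$ with $g(0)=g(k)=0$ satisfies $B(g)-\mathcal D(g)\ge(\alpha-\epsilon)k\log k$.

*Proof:* Put $t=\log k$, fix $\delta\in(0,1)$, and let $h_0$ maximize $B-(1+3\delta)\mathcal D$. All assertions below hold with probability tending to one.

We have $|B_i(y)|\le k(1+|y|)$ for all $i<k$ and all $y$. Since $B(h_0)\ge\mathcal D(h_0)\ge\|h_0\|_\infty^2/2k$, it follows that $\|h_0\|_\infty\le k^4$. Each $B_i$ oscillates by at most $C\sqrt t$ on each unit interval of $[-k^4,k^4]$. The integer part $h=\lfloor h_0\rfloor$ has $\mathcal D(h)\le(1+\delta)\mathcal D(h_0)+k/\delta$. Therefore

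$$B(h)-(1+\delta)\mathcal D(h)\ge\big((1+3\delta)^{-1/3}\alpha-o(1)\big)kt . \tag{A.2}$$

Consider a level $u=2^{j-1}R\sqrt t\le4k^4$ with $j\ge0$, a dyadic interval $I$, and an affine function $a$ on $I$ with integer end values in $[-k^4,k^4]$. Form the supremum of

$$\sum_{i\in I}\big[B_i(a(i)+f(i))-B_i(a(i))\big]$$

over $6u$-Lipschitz functions $f$ vanishing at the ends of $I$. By (A.1), its mean is at most $C\sqrt u\,|I|t^{3/4}$, and the variances are at most $6u|I|^2$. There are polynomially many triples $(u,I,a)$. By (G1), all these suprema are at most $C\sqrt u\,|I|t^{3/4}$, with $C$ independent of $R$.

Define $g_u$ by replacing $h$ with its chord on each maximal dyadic interval where the mean squared increment of $h$ exceeds $u^2$. These intervals have total length at most $2\mathcal D(h)/u^2$. By maximality, the chord on any of them has slope at most $\sqrt2u$; the chord on the whole interval is zero. Thus $g_u$ is $2u$-Lipschitz. Also $\mathcal D(g_u)\le\mathcal D(h)$, and $g_u=h$ once $u\ge2k^4$.

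The intervals of level $2u$ lie inside those of level $u$. Hence $g_{2u}-g_u$ is $6u$-Lipschitz and vanishes outside the interiors of the latter, so

$$B(g_{2u})-B(g_u)\le Ct^{3/4}u^{-3/2}\mathcal D(h).$$

Sum over the levels. For $g=g_{R\sqrt t/2}$ we get $B(h)-B(g)\le CR^{-3/2}\mathcal D(h)$, which is at most $\delta\mathcal D(h)$ if $R$ is large. Then $B(g)-\mathcal D(g)$ is at least the left side of (A.2). Choose $\delta$ small. ∎

For a function $g$ on $[0,1]$, let $W(g)$ be the signed white noise of the region between its graph and the axis. Then $W(g)-W(h)$ has variance $\|g-h\|_1$. Let $\Lambda_n$ consist of the 1-Lipschitz functions that vanish at $0$ and $1$ and are linear between the points $i/n$. Put $L(n)=\mathbb E\sup_{\Lambda_n}W$.

Call a family of lower sets of the unit square *$n$-adequate* if its members are polygons with $O(n)$ vertices and every lower set is within area $O(1/n)$ of a member. By (G2), the expected suprema of $W$ over two such families differ by $O(\sqrt{\log n})$.

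For $|q|<1$, the 1-Lipschitz graphs from $(0,0)$ to $(1,q)$ are the monotone paths in the coordinates $x+y$ and $x-y$. They cross a rectangle of area $(1-q^2)/2$. Map this rectangle affinely onto the unit square. The graphs that are linear between the points $i/n$ then form an $n$-adequate family, uniformly in $q$. To see this, note that a path and its interpolant lie in the same $n$ boxes. In one of the two directions all these boxes have side at most $2/n$, so their total area is at most $2/n$.

Taking $q=0$ shows that every $n$-adequate family $\mathcal F$ satisfies

$$\mathbb E\sup_{\mathcal F}W=\sqrt2L(n)+O(\sqrt{\log n}). \tag{A.3}$$

Scaling back, the expected supremum of $W$ over the piecewise linear graphs ending at $(1,q)$ is

$$\sqrt{1-q^2}\,L(n)+O(\sqrt{\log n}),\qquad\text{uniformly in }|q|\le1 . \tag{A.4}$$

**Lemma 2:** $\sqrt2\,L(n)=(\kappa+o(1))\log^{3/4}n$.

*Proof:* For $g\in\Lambda_k$, put $h(i)=kg(i/k)$, so that $\frac12\int g'^2=\mathcal D(h)/k$. Replace $g$ by the step function equal to $g(i/k)$ on $[i/k,(i+1)/k)$. This turns $W(g)$ into a process distributed as $B(h)/k$. By (G2), the expected uniform error is $O(\sqrt{\log k})$. Thus (A.1) and a rescaling of Lemma 1 give, for large $k$,

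$$c\log^{3/4}k\le L(k)\le C\log^{3/4}k . \tag{A.5}$$

We next prove that

$$L(nk)=\mathbb E\sup_{g\in\Lambda_k}\Big[W(g)+L(n)\int_0^1\sqrt{1-g'^2}\Big]+O(\sqrt{\log nk}). \tag{A.6}$$

Let $\Lambda_k^*$ consist of those $g\in\Lambda_k$ whose node values lie in $(nk)^{-1}\mathbb Z$. There are at most $(2n+1)^k$ of them. For such $g$, let $F_g$ be the supremum of $W(f)-W(g)$ over the $f\in\Lambda_{nk}$ that agree with $g$ at the points $i/k$. Applying (A.4) on each of the $k$ intervals gives

$$\mathbb EF_g=L(n)\int\sqrt{1-g'^2}+O(\sqrt{\log n}).$$

The variances are at most $1/k$, so (G1) gives $\mathbb E\max_g|F_g-\mathbb EF_g|=O(\sqrt{\log n})$.

Rounding node values down to $(nk)^{-1}\mathbb Z$ preserves both $\Lambda_{nk}$ and $\Lambda_k$. By (G2), $L(nk)$ is therefore within $O(\sqrt{\log nk})$ of $\mathbb E\max_{\Lambda_k^*}(W(g)+F_g)$. This proves (A.6) with $\Lambda_k^*$ in place of $\Lambda_k$. Rounding $g\in\Lambda_k$ changes its slopes by at most $1/n$, and hence the integral by at most $\sqrt{2/n}$. Using (A.5) and (G2) once more gives (A.6).

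Fix a small $\epsilon>0$, take $R$ from Lemma 1, and let $\delta\le\epsilon$ be small in terms of $\epsilon$ and $R$. Write $\mu=L(n)$ and $t=\log k$. Let $n\to\infty$ with $t/\log n$ in a compact subset of $(0,\delta]$. By (A.5), $\mu^{-1/3}t$ has order $\log^{3/4}n$, so errors of order $\sqrt{\log nk}$ are negligible. By (G1), we may replace the expectation in (A.6) by a median.

The inequality $\sqrt{1-q^2}\le1-q^2/2$, scaling and (2.1) now give

$$L(nk)-L(n)\le(\alpha+o(1))\mu^{-1/3}t .$$

For the opposite bound, rescale Lemma 1 by the factor $((1+\epsilon)\mu)^{-2/3}$. The resulting slopes $q$ satisfy $|q|\le R\sqrt t\,\mu^{-2/3}\le CR\sqrt\delta$. For small $\delta$, this ensures $|q|\le1$ and $\sqrt{1-q^2}\ge1-(1+\epsilon)q^2/2$. Hence

$$L(nk)-L(n)\ge(\alpha-\epsilon-o(1))\big((1+\epsilon)\mu\big)^{-1/3}t .$$

The increment is $O(\delta\mu)$. It follows that, for large $n$,

$$L(nk)^{4/3}-L(n)^{4/3}=\big(\tfrac43\alpha+O(\epsilon)\big)\log k .$$

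Go from $2^{\lceil\epsilon j\rceil}$ to $2^j$ in steps $k=2^i$ with $\delta\epsilon j/4\le i\le\delta\epsilon j$. By (A.5), the starting value of $L^{4/3}$ is $O(\epsilon j)$. Summing gives $L(2^j)^{4/3}=(\frac43\alpha+O(\epsilon))\log2^j$ for large $j$. Let $\epsilon\to0$. ∎

### B. Proof of Proposition 1

For a rectangle $R$ of pixels, let $F(R)$ be the maximum of $Z$ over the translated diagrams in $R$ anchored at its lower left corner. Call a function on $S_0$ *$q$-simple* if it is a linear combination of at most $q$ indicators of rectangles.

**Lemma 3:** With high probability,

$$F(R)=|R|^{1/2}\big(\kappa\log^{3/4}a+o(T^{3/4})\big) \tag{A.7}$$

uniformly over rectangles $R\subset Q_0$ with shorter side $a$, and

$$|\langle Z,f\rangle|\le C\sqrt{qT}\,\|f\|\qquad\text{for all }q\text{ and all }q\text{-simple }f. \tag{A.8}$$

*Proof:* Let $R$ have sides $a\le b$. After rescaling, its diagrams form an $n$-adequate family, where $n$ is the power of two in $(a,2a]$. If $Z$ is replaced by the white noise $\xi=-\eta/\sigma$, then (A.3) and Lemma 2 show that $\mathbb EF(R)$ has the form (A.7).

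The function $\mathcal K\mathbf 1_D-\mathbf 1_D$ is bounded and is supported within distance $m$ of the boundary of $D$. Hence $Z(D)-\xi(D)$ has variance at most $Cb$. There are at most $(b+1)^a$ diagrams, so the blur changes $\mathbb EF(R)$ by $O(\sqrt{abT})$. Finally, (G1) and a union bound over at most $N^4$ rectangles give $|F(R)-\mathbb EF(R)|\le C\sqrt{abT}$ for all $R$. This proves (A.7).

The $q$-simple functions lie in at most $(2N)^{4q}$ subspaces of dimension at most $q$. On the unit ball of each, $\langle Z,f\rangle=\langle\xi,\mathcal Kf\rangle$ has variance at most $C$ and expected supremum at most $C\sqrt q$. Apply (G1), and sum over the subspaces and over $q$. ∎

From now on we work on the event of Lemma 3.

*Proof of a) and b):* Put the origin at the anchor of a nonempty $D$, and write its staircase boundary as $(r(\theta)e^\theta,r(\theta)e^{-\theta})$. The first coordinate is nondecreasing and the second is nonincreasing, so $\log r$ is 1-Lipschitz. Also $|D|=\int r^2$ and $r^2\le|D|$.

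Fix $\delta\in(0,1]$. Put $\nu=\lceil\delta^{-1}\log N\rceil$, $\theta_j=j\delta$ and $r_j=r(\theta_j)$ for $|j|\le\nu$. The boundary points at $\theta_j$ and $\theta_{j+1}$ span a box of area

$$4\sinh^2(\delta/2)\,r_jr_{j+1}-(r_j-r_{j+1})^2\le\Big(e^\delta\int_{\theta_j}^{\theta_{j+1}}r\,d\theta\Big)^2 .$$

Move each point back along the staircase to the last lattice point at or before it. The two extreme points lie on the first and last unit steps, so the resulting rectangles $R_j$ account for every column of $D$. Their sides $a_j,b_j$ exceed the old ones by at most one. Therefore

$$|R_j|^{1/2}\le e^\delta\int_{\theta_j}^{\theta_{j+1}}r\,d\theta+(a_j+b_j)^{1/2},\qquad\sum_j(a_j+b_j)^{1/2}\le(2\nu P)^{1/2}, \tag{A.9}$$

where $P\le2|D|$ is the width of $D$ plus its height. The part of $D$ below the $R_j$ is a disjoint union of at most $2\nu$ rectangles. By (A.8),

$$Z(D)\le\sum_jF(R_j)+C\sqrt{\nu T|D|}. \tag{A.10}$$

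By Cauchy–Schwarz, $\int_{|\theta|\le\nu\delta}r\le C\sqrt{T|D|}$. Taking $\delta=1$ and using $F(R_j)\le CT^{3/4}|R_j|^{1/2}$ proves a).

In b), the condition $G(D)\ge0$ and a) give $|D|\le CM$. We also have $P\le2\rho^2T^2$. For $\theta\in[\theta_j,\theta_{j+1}]$,

$$\min(a_j,b_j)\le1+e^{2\delta}r(\theta)e^{-|\theta|},$$

so the logarithm of the shorter side is at most $(T-|\theta|)_++O(\log T)$. For fixed $\delta$, the remainder terms in (A.9) and (A.10) contribute $O(\rho T^{9/4})$ to $Z(D)$. Thus (A.7) yields $\rho Z(D)\le e^\delta\int rr_*+o(M)$. Since $\delta$ is arbitrary,

$$G(D)\le\tfrac12|\Omega|-\tfrac12\int(r-r_*)^2+o(M).$$

Finally, $|D\triangle\Omega|=\int|r^2-r_*^2|\le C\sqrt M\,\|r-r_*\|_2$. This proves b).

*Proof of c):* Fix $\delta,\epsilon\in(0,1)$. For $|\theta_j|\le(1-\epsilon)T$, round the point $(r_*(\theta_j)e^{\theta_j},r_*(\theta_j)e^{-\theta_j})$ to a lattice point $(x_j,y_j)$. For large $\rho$, all coordinates lie between $\rho^\epsilon$ and $\rho^{2-\epsilon}T$. Uniformly in $j$, we have $x_{j+1}/x_j\to e^\delta$ and $y_{j+1}/y_j\to e^{-\delta}$.

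Consecutive points therefore span rectangles $R_j$ with $|R_j|^{1/2}\ge(\delta-o(1))r_*(\theta_j)$. The logarithm of the shorter side is $T-|\theta_j|+O(\log T)$. Let $D_*$ be the diagram whose boundary passes through these points, attains $F(R_j)$ in each $R_j$, and runs straight to the axes from the two extreme points. Then

$$|D_*|\le O(\rho^2T^{3/2})+\sum_j(x_{j+1}-x_j)y_j\le e^\delta|\Omega|+o(M).$$

By (A.7) for the $R_j$, and (A.8) for the rest of $D_*$,

$$\rho Z(D_*)\ge\int_{|\theta|\le(1-\epsilon)T}r_*^2\,d\theta-o(M).$$

Let $\delta$ and $\epsilon$ tend to zero sufficiently slowly. ∎

### C. Arbitrary Images

A *line* is a row or a column of $S_0$. Given $X$, call a line *regular* in either of two cases:

- it misses $Q$, and $X$ vanishes on it;
- it meets $Q$, and $X$ is a nonempty run of $0$'s followed by a nonempty run of $J$'s.

Let $E$ be the sum, over the irregular lines, of one plus the number of jumps of $X$ on the line. Let $A$ be the number of wrong pixels and $\ell$ the number of lines that contain one. Put $V=X-X^0$ and

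$$\Gamma(V)=2\langle\eta,\mathcal KV\rangle-\|\mathcal KV\|^2,\qquad\text{where }\langle\eta,\mathcal KV\rangle=-\sigma\langle Z,V\rangle .$$

Then $\mathcal H(X)-\mathcal H(X^0)=\Phi(X)-\Phi(X^0)-\lambda\Gamma(V)$.

**Lemma 4:** Every image $X$ has the following properties.

a) $\Phi(X)-\Phi(X^0)\ge cE-CA/N$. The last term may be dropped if $A<N$.

b) There is a diagram $D$ such that $X=0$ at each pixel of $D$ whose row or column is regular, and $U=X-X^D$ is supported on the irregular lines. In particular, $X=0$ on all but $E^2$ pixels of $D$.

c) If $\Sigma\subset S_0$ meets each line in an interval, then $U\mathbf 1_\Sigma$ is $CE$-simple.

*Proof:* a) A regular line has the same cost in $X$ as in $X^0$. Split each line at the axis into two halves of $N$ pixels, and consider an irregular line with a correct pixel in each half. If it misses $Q$, it has at least one jump. If it meets $Q$, it takes the value $0$ and later the value $J$, and it has at least two jumps. Its cost then exceeds $\phi(J)$, because $\phi$ is increasing and strictly subadditive on $(0,\infty)$.

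Each jump costs at least $\phi(1)$, and there are finitely many grey levels. In both cases, therefore, the excess cost is at least $c$ times the line's contribution to $E$. On any remaining line the same bound holds after subtracting a constant. There are at most $2A/N$ remaining lines, and none if $A<N$.

b) Let $D$ be the diagram generated by the pixels of $Q$ at which $X=0$ and both lines are regular. Let $(i,j)$ be such a pixel, and let $(i',j')\in Q$ be dominated by it. Regularity of column $i$ gives $X_{i,j'}=0$. If row $j'$ is regular, then $X_{i',j'}=0$. The case of a regular column $i'$ is symmetric. At any other pixel with both lines regular, $X$ equals $J$ in $Q\setminus D$ and $0$ outside $Q$.

c) Extend $f=U\mathbf 1_\Sigma$ by zero. On each line, $f$ has at most a bounded number of jumps more than $X$. A $2\times2$ block on which $f$ has a nonzero mixed difference must meet an irregular line. It must also contain a jump of $f$ along that line or along the adjacent parallel one. There are therefore at most $CE$ such blocks. Summing the mixed differences expresses $f$ as a combination of that many quadrants, each of which meets $S_0$ in a rectangle. ∎

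Let $\mathcal A$ be the set of $(i,j)\in S$ with $\min(|i|,|j|)\le m+1$.

**Lemma 5:** On the event of Lemma 3, every image $X$ satisfies

$$\langle\eta,\mathcal KV\rangle\le C\sigma\sqrt A\,\big(T^{5/4}+\sqrt{ET}\big), \tag{A.11}$$

$$\|\mathcal KV\|^2\ge\|V\|^2-C(\ell+E), \tag{A.12}$$

$$\sum_{s\in\mathcal A}(\mathcal KV)_s^2\ge c\ell-C(\sqrt A+E+1), \tag{A.13}$$

$$\|\mathcal KV\|^2\ge cA-C(E+1). \tag{A.14}$$

*Proof:* Let $D^\flat=D\cap(E,N-2m]^2$. At most $E$ rows are irregular, and the rows of $D$ are nonincreasing in length. Hence $|D^\flat|$ is at most the number of pixels of $D$ in regular rows, which is at most $A$. By Lemma 4,

$$V=-J\mathbf 1_{D^\flat}+U^\flat,$$

where $U^\flat$ is $C(E+1)$-simple and $\|U^\flat\|^2\le CA$. Proposition 1a) and (A.8) give (A.11).

Extended by zero, $V$ has at most $C(\ell+E)$ jumps. If $V_s\ne0$ and the window of $s$ contains no jump, then $s\in S$ and $(\mathcal KV)_s=V_s$. Since $V$ is bounded, (A.12) follows.

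The set $D^\flat$ has at most $\sqrt{2A}$ distinct nonzero row lengths. So at most $C(\sqrt A+E+1)$ rows of $V$ differ from the next row. With $C(\sqrt A+E+1)$ exceptions, then, a row containing a wrong pixel is regular, meets $S$, and coincides in $V$ with the $m$ rows on either side.

In such a row, $V$ is $\pm J$ times the indicator of an interval that starts at $1$ or ends at $0$. Along this row, $\mathcal KV$ is the convolution of that function with $\bar\gamma_i=\sum_j\gamma_{(i,j)}$. The sequence $\bar\gamma$ sums to one, so its support has a least element $i_-$ and a greatest element $i_+$. In the first case $|\mathcal KV|=J|\bar\gamma_{i_-}|$ at position $1+i_-$. In the second case $|\mathcal KV|=J|\bar\gamma_{i_+}|$ at position $i_+$. Both positions lie in $\mathcal A$. Columns are treated in the same way, and each pixel is counted at most twice. This proves (A.13).

Combining (A.12) and (A.13) gives $A\le\|V\|^2\le C(\|\mathcal KV\|^2+\sqrt A+E+1)$, which implies (A.14). ∎

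### D. Proof of Theorem 1

Choose at least $cN/\rho^2$ segments $I$ in row $1$ of $Q$. Each has $\lceil\rho^2\rceil$ pixels and is at least that far from the others and from the ends of that row of $Q$. The variables $\Gamma(-J\mathbf 1_I)$ are independent and Gaussian, with mean $-J^2\|\mathcal K\mathbf 1_I\|^2$ and standard deviation $2\sigma J\|\mathcal K\mathbf 1_I\|$.

The marginals of $\gamma$ are nonzero, so $\|\mathcal K\mathbf 1_I\|$ has order $\rho$. Each variable therefore exceeds $\sigma^2$ with probability at least $c$. Since $p>4$, with high probability more than $\rho^2T^3$ of them do so. We add this event, which does not involve $\lambda$, to that of Lemma 3.

Let $X$ be a global minimum for some $\lambda>0$, and suppose that $A\le\rho^2T^3$.

*Step 1: There are few irregular lines.* One of the favorable segments has no wrong pixel within distance $2m+1$. Setting $X$ to zero on it raises $\Phi$ by $2\phi(J)<2$ and lowers the data term by more than $\lambda\sigma^2$. Hence $\lambda\sigma^2<2$. Since $A<N$ and $\mathcal H(X)\le\mathcal H(X^0)$, Lemma 4a) and (A.11) give

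$$cE\le\lambda\Gamma(V)\le CT^{3/2}\big(T^{5/4}+\sqrt{ET}\big).$$

Thus $E\le CT^4$.

*Step 2: Further erosion does not increase $\Phi$.* Choose $b\in\{0,\dots,E\}$ so that row $-b$ and column $-b$ are both regular. Then $X$ vanishes on both. Let $\Sigma$ consist of the pixels that have both coordinates greater than $-b$ and are dominated by a pixel of $D_*$. Let $X'$ equal $0$ on $\Sigma$ and $X$ elsewhere.

Each line that meets $\Sigma$ does so in an interval immediately preceded by a zero of $X$. By subadditivity of $\phi$, the cost of no line increases. So $\Phi(X')\le\Phi(X)$, and minimality of $X$ gives

$$\Gamma(V+w)\le\Gamma(V),\qquad w=X'-X=-J\mathbf 1_{D_*\setminus D}-U\mathbf 1_\Sigma . \tag{A.15}$$

*Step 3: The change in the data term.* The set $\Sigma$ lies in a square of side $2\rho^2T^{-10}$. Within distance $m$ of this square, only $O(\rho^2T^{-6})$ pixels have a window that meets an irregular line or the boundary of $D$ or $D_*$. At all other pixels, $\mathcal Kw=-J\mathbf 1_{D_*\setminus D}$, and $\mathcal KV=0$ wherever $\mathcal Kw\ne0$. Hence

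$$\|\mathcal Kw\|^2+2\langle\mathcal KV,\mathcal Kw\rangle=J^2|D_*\setminus D|+o(M).$$

The function $U\mathbf 1_\Sigma$ is $CT^4$-simple and has squared norm $O(\rho^2T^{-6})$. By (A.8), $\sigma\langle Z,U\mathbf 1_\Sigma\rangle=o(M)$. Therefore

$$\Gamma(V+w)-\Gamma(V)=2J^2G(D_*\setminus D)+o(M).$$

By (A.15), $G(D_*\setminus D)\le o(M)$. Additivity and Proposition 1c) give $G(D\cap D_*)\ge\frac12|\Omega|-o(M)$. Since $D\cap D_*$ is a diagram, Proposition 1b) gives $|(D\cap D_*)\triangle\Omega|=o(M)$. Finally, $X=0$ on all but $E^2=o(M)$ pixels of $D$. None of the error terms depends on $\lambda$ or $X$. ∎

### E. Proof of Theorem 2

By (A.11) and (A.14), every image satisfies $\Gamma(V)\le-cA+C\sigma^2(T^{5/2}+ET)$. For a global minimum $X$, Lemma 4a) then gives

$$0\ge(c-C\lambda\sigma^2T)E+(c\lambda-C/N)A-C\lambda\sigma^2T^{5/2}.$$

Under (4.1), it follows that $A\le CM$ and $E=o(T^{3/2})$. In particular $A<N$, so $\Phi(X)\ge\Phi(X^0)=\Phi(X^{D_*})$. Comparison with $X^{D_*}$ yields

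$$\Gamma(V)\ge\Gamma(-J\mathbf 1_{D_*})=2J^2G(D_*)+O(\rho^2)\ge J^2|\Omega|-o(M). \tag{A.16}$$

We have $|D|\le A+E^2\le CM$. Let $D^\circ$ consist of the pixels of $D$ in $[0,\rho^2T^2]^2$. Then $D\setminus D^\circ$ is a disjoint union of $O(\sqrt T)$ segments of lines. So $V+J\mathbf 1_{D^\circ}$ is $o(T^{3/2})$-simple, with squared norm $O(M)$. By (A.8),

$$\Gamma(V)=2J^2G(D^\circ)-\big(\|\mathcal KV\|^2-J^2|D^\circ|\big)+o(M). \tag{A.17}$$

The perimeter of $D^\circ$ is $o(M)$, and $V=-J$ on all but $E^2$ of its pixels. Thus all but $o(M)$ pixels of $D^\circ$ lie outside $\mathcal A$ and have $\mathcal KV=-J$. Adding the contribution (A.13) of $\mathcal A$, we get

$$\|\mathcal KV\|^2-J^2|D^\circ|\ge c\ell-o(M).$$

With (A.16) and (A.17), this shows that $G(D^\circ)\ge\frac12|\Omega|-o(M)$. Proposition 1b) applies, and these inequalities together force

$$|D^\circ\triangle\Omega|=o(M),\qquad\|\mathcal KV\|^2\le J^2|D^\circ|+o(M),\qquad\ell=o(M).$$

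By (A.12), $\|V\|^2\le J^2|D^\circ|+o(M)$. The pixels of $D^\circ$ already contribute $J^2|D^\circ|-o(M)$ to $\|V\|^2$, and every other wrong pixel contributes at least one. So only $o(M)$ wrong pixels lie outside $D^\circ$. ∎

### F. Proof of Theorem 3

Let $X$ minimize $\mathcal H+\Psi$, and let $q$ be its number of nonzero mixed differences. An image is determined by its first row, its first column and its mixed differences. The first row and column miss $Q$, so together they have at most $E$ jumps. Hence $V$ is $C(q+E+1)$-simple. By (A.8) and (A.14),

$$\Gamma(V)\le-cA+C\sigma^2T(q+E+1). \tag{A.18}$$

Also $\Psi(X)-\Psi(X^0)\ge\phi(1)q-1$. Comparing $X$ with $X^0$, and using Lemma 4a) and (4.1), we obtain $E+q+\lambda A\le C$. Thus $A=o(N)$, and (A.18) gives $\lambda\Gamma(V)\le o(1)$.

There is a row without wrong pixels on each side of the horizontal axis. The mixed differences between these two rows sum to $J$. By subadditivity, $\Psi(X)\ge\phi(J)=\Psi(X^0)$. The comparison with $X^0$ now reads

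$$cE+\big(\Psi(X)-\phi(J)\big)\le o(1),$$

and both terms on the left are nonnegative. For large $\rho$ it follows that $E=0$. Then $X=X^D$ for a diagram $D$ that does not reach the far sides of $Q$. If $D$ were nonempty, the edge of $X^D$ would turn at least three times, giving $\Psi(X)\ge3\phi(J)$. Therefore $D$ is empty and $X=X^0$. ∎
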